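\documentclass[11pt]{article}

\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mR}{\bar{\mathcal{R}}}
\newcommand{\mZ}{\bar{\mathcal{Z}}}
\newcommand{\fA}{\bar{A}}
\newcommand{\fB}{\bar{B}}
\newcommand{\fI}{\bar{I}}
\newcommand{\fJ}{\bar{J}}
\newcommand{\fK}{\bar{K}}
\newcommand{\fQ}{\bar{Q}}
\newcommand{\fR}{\bar{R}}
\newcommand{\fS}{\bar{S}}
\newcommand{\fX}{\bar{X}}
\newcommand{\fZ}{\bar{Z}}

\title{Oscillation among Equilibrium States for Fluid Models\\
of Many-server Queues with Abandonment}
\author{Claude}
\date{Autonomous unpublished manuscript}

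\begin{document}

\maketitle

\begin{abstract}
The fluid model of a critically loaded or overloaded many-server queue has an interval of equilibrium states when the patience time distribution is flat at the equilibrium abandonment fraction. The convergence theorem stated by \citet{LongZhang2013} includes this case. It asks only for a Lipschitz patience time distribution and a continuous service time distribution with finite mean $1/\mu$. We show that the theorem fails in this generality, and we find its exact range of validity. Under the same assumptions, when there is an interval of equilibria, all solutions converge if and only if the service time has finite variance. In overload, even the solution that starts empty can sweep the whole interval forever. For finite initial workload we determine the exact amplitude of the oscillation of the queue. It is zero if the service tail is $o(t^{-3/2})$, and at most $4(\pi-3)\mu^3c^2$ if the tail is at most $(c+o(1))t^{-3/2}$. Both the exponent and the constant are best possible.
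\end{abstract}

\section{Introduction}

This paper asks when the fluid model of a many-server queue with abandonment settles at a single equilibrium state. The model, with general service and patience time distributions $G$ and $F$, goes back to \citet{Whitt2006}. At traffic intensity $\rho\ge1$, its equilibrium states correspond to the waiting times $\omega$ that solve $F(\omega)=1-1/\rho$. They form an interval whenever $F$ is flat at that level. At critical load this happens as soon as all customers are willing to wait for some minimal time. In overload it happens when the customers split into a patient group and an impatient group with a gap between them, and the capacity matches the patient group.

Two measure-valued formulations of the model have been justified by limit theorems. \citet{KaspiRamanan2011} and \citet{KangRamanan2010} record elapsed times, whereas \citet{Zhang2013} records remaining times. Both \citet{KangRamanan2012} and \citet{Zhang2013} describe the set of equilibria and allow it to contain more than one point. We use the formulation with remaining times.

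Theorem~1 of the preprint \citet{LongZhang2013} states that every fluid model solution converges to an equilibrium state if $G$ is continuous with finite mean and $F$ is Lipschitz. That paper explicitly admits multiple equilibria and infinite initial workload. Its proof infers the limit of the abandonment fraction from a time average, and then recovers the queue length from that fraction. The first step needs further justification, and the second is unavailable where $F$ is flat. The journal version \citep{LongZhang2014} works under additional hypotheses, such as concavity or convexity of the renewal function of $G$. \citet{AKKR2023} prove convergence for $\rho\ne1$ when the service hazard rate is decreasing or bounded away from zero and infinity, and they assume that the equilibrium is unique. \citet{Kang2026} uses nonlinear Volterra equations to treat $\rho\ge1$ for a broad class of service time distributions. For the critically loaded model without abandonment, a finite second moment appears as a sufficient condition in \citet{KaspiRamanan2011}. In the negative direction, \citet{LiuWhitt2011} show that deterministic service times produce periodic solutions. We know of no earlier nonconvergent solution for a continuous $G$.

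We keep the assumptions of \citet{LongZhang2013} and settle the case of an interval of equilibria. There are two thresholds. The first is the second moment. If it is finite, every solution converges. If it is infinite, each equilibrium has arbitrarily small perturbations whose solutions have all the equilibria as limit points (Theorem~\ref{thm:variance}). Thus uniqueness of the equilibrium cannot simply be dropped from a convergence theorem, even for decreasing hazard rates.

These perturbations have infinite workload, so one might hope to restore convergence by restricting the initial condition. At critical load, finite workload is indeed enough. In overload it is not, and the amplitude of the oscillation is given by an exact formula that is the same for all initial conditions of finite workload (Theorem~\ref{thm:workload}). This formula leads to the second threshold, the service tail $t^{-3/2}$, at which we find the optimal constant (Theorem~\ref{thm:tail}). In particular, an overloaded system that starts empty can oscillate forever, although its service time has a positive density, a bounded hazard rate and finite moments of all orders below $3/2$.

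The proofs reduce the overloaded model to the question of how far the centered renewal function can fall at large times. \citet{Sgibnev1981} found the leading term of this function for infinite variance. \citet{Doney2019} studied the next term for regularly varying tails, and both that term and the critical index $3/2$ appear in his work. We need a version without regular variation (Lemma~\ref{lem:expansion}), because the falls in our example are caused by gaps in the tail. We also need to know, under the original assumptions, that solutions approach the set of equilibria. We include a proof of this auxiliary fact (Proposition~\ref{prop:attraction}), so nothing here depends on the convergence argument of \citet{LongZhang2013}.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:prelim} derives the equations we use and explains the exponent $3/2$. The proofs are in Section~\ref{sec:proofs}, supported by three lemmas in Appendix~\ref{sec:aux}. Section~\ref{sec:conclusion} closes with some remarks.

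\section{The Fluid Model of a Many-server Queue}
\label{sec:model}

Write $\R_+=[0,\infty)$, $C_x=(x,\infty)$, $F^c=1-F$ and $G^c=1-G$. Functions on $\R_+$ are extended by zero to the negative half-line. We use the two convolutions
\[
 (f*g)(t)=\int_\R f(t-s)g(s)\,ds,\qquad (f*dN)(t)=\int_{\R}f(t-s)\,dN(s),
\]
where the second includes any atom of $dN$ at $0$.

Fluid arrives at rate $\lambda>0$ to a server pool of size $1$ and is served in order of arrival. The state at time $t$ is a pair of finite measures. The measure $\mZ(t)$ on $(0,\infty)$ records the remaining service times of the fluid in service. The measure $\mR(t)$ on $\R$ records the remaining patience times in the \emph{virtual buffer}, where fluid is kept until its turn for service even if it has abandoned. Put
\[
 \fR(t)=\mR(t)(\R),\quad \fQ(t)=\mR(t)(C_0),\quad \fZ(t)=\mZ(t)(C_0),\quad \fX(t)=\fQ(t)+\fZ(t),
\]
and $\fB(t)=\lambda t-\fR(t)$. Thus $\fQ$ is the queue length. The fluid model $(\lambda,F,G)$ consists of the dynamic equations
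\begin{align}
 \mR(t)(C_x)&=\lambda\int_0^{\fR(t)/\lambda}F^c(x+s)\,ds, && x\in\R,\label{eq:R}\\
 \mZ(t)(C_x)&=\mZ(0)(C_{x+t})+\int_0^tG^c(x+t-s)\,d\fA(s), && x\in\R_+,\label{eq:Z}
\end{align}
in which $\fA(t)=\int_0^tF^c(\fR(s)/\lambda)\,d\fB(s)$ is the cumulative flow into service, and of the non-idling constraints
\begin{equation}\label{eq:nonidling}
 \fQ(t)=(\fX(t)-1)^+,\qquad \fZ(t)=\fX(t)\wedge1.
\end{equation}
An initial condition is \emph{valid} when \eqref{eq:R}--\eqref{eq:nonidling} hold at $t=0$. We abbreviate
\[
 \zeta(t)=\mZ(0)(C_t).
\]
This function decreases to zero. We call $\int_0^\infty\zeta(t)\,dt\in[0,\infty]$ the \emph{initial workload}.

\begin{assumption}\label{as:basic}
The distributions $G$ and $F$ are concentrated on $(0,\infty)$, $G$ is continuous with finite mean $1/\mu$, and $F$ is Lipschitz continuous.
\end{assumption}

Under Assumption~\ref{as:basic}, each valid initial condition determines a unique solution, and $\fA$ is non-decreasing \citep[Theorem~3.1 and Lemma~A.3]{Zhang2013}. Convergence of states always means weak convergence of both measures.

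\section{Oscillation among Equilibrium States}
\label{sec:results}

Let $\rho=\lambda/\mu$ and $F_d(x)=\int_0^xF^c(s)\,ds$. Denote the density, distribution function and tail of the equilibrium distribution of $G$ by
\[
 g_e(t)=\mu G^c(t),\qquad G_e(t)=\int_0^tg_e(s)\,ds,\qquad r(t)=1-G_e(t),\qquad t\ge0.
\]
The function $r$ is integrable exactly when $G$ has finite variance.

For $\rho\ge1$, the solutions $\omega\ge0$ of $F(\omega)=1-1/\rho$ form a compact interval $[\omega_-,\omega_+]$. By Theorem~3.2 of \citet{Zhang2013}, the equilibrium states, that is, the constant solutions, are
\begin{equation}\label{eq:equilibria}
 \mR_\infty(C_x)=\lambda\int_0^\omega F^c(x+s)\,ds,\qquad \mZ_\infty(C_x)=r(x),\qquad \omega\in[\omega_-,\omega_+].
\end{equation}
Their queue lengths fill the interval $[q_-,q_+]$, where $q_\pm=\lambda F_d(\omega_\pm)$. Note that $q_-=0$ if $\rho=1$ and $q_->0$ if $\rho>1$. For $\rho<1$ the only equilibrium has an empty buffer and $\mZ_\infty(C_x)=\rho r(x)$, and we set $q_-=q_+=0$. Our subject is the case of multiple equilibria.

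\begin{assumption}\label{as:flat}
We have $\rho\ge1$ and $\omega_-<\omega_+$.
\end{assumption}

\begin{theorem}\label{thm:variance}
Suppose Assumptions~\ref{as:basic} and~\ref{as:flat} hold.
\begin{enumerate}
\item[(i)] If $G$ has finite variance, the solution converges to an equilibrium state for every valid initial condition.
\item[(ii)] If $G$ has infinite variance, then for every equilibrium state $(\mR_\infty,\mZ_\infty)$ and every $\varepsilon\in(0,1)$ there is a valid initial condition with
\[
 \mR(0)=\mR_\infty,\qquad (1-\varepsilon)\mZ_\infty\le\mZ(0)\le(1+\varepsilon)\mZ_\infty,
\]
whose solution has every equilibrium state as a limit point.
\end{enumerate}
\end{theorem}

To treat finite initial workload, let $U=\sum_{n\ge0}G^{n*}$ be the renewal function of $G$, and define
\begin{equation}\label{eq:Delta}
 \Delta(G)=\lim_{T\to\infty}\ \sup_{T\le s\le t}\big\{\mu(t-s)-[U(t)-U(s)]\big\}\in[0,\infty].
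\end{equation}
This is the largest shortfall in the expected output of a permanently busy server over late time intervals. By Blackwell's theorem, intervals of bounded length do not contribute to it.

\begin{theorem}\label{thm:workload}
Suppose Assumptions~\ref{as:basic} and~\ref{as:flat} hold and $G$ has infinite variance. Consider any valid initial condition with finite workload.
\begin{enumerate}
\item[(i)] If $\rho=1$, the solution converges to the equilibrium state with an empty buffer.
\item[(ii)] If $\rho>1$, then
\[
 \liminf_{t\to\infty}\fQ(t)=q_-,\qquad \limsup_{t\to\infty}\fQ(t)=\min\{q_+,\ q_-+\Delta(G)\}.
\]
In particular, the solution converges if and only if $\Delta(G)=0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:tail}
Let $G$ be a continuous distribution on $(0,\infty)$ with mean $1/\mu$, and suppose that $c=\limsup_{t\to\infty}t^{3/2}G^c(t)$ is finite. Then
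\begin{equation}\label{eq:sharp}
 \Delta(G)\le4(\pi-3)\,\mu^3c^2.
\end{equation}
For all $\mu,c>0$, equality holds for some $G$ that has infinite variance, a positive density and a bounded hazard rate.
\end{theorem}

\begin{corollary}\label{cor:threshold}
\begin{enumerate}
\item[(i)] Suppose Assumptions~\ref{as:basic} and~\ref{as:flat} hold and $G^c(t)=o(t^{-3/2})$, as is the case when $G$ has a finite moment of order $3/2$. Then every solution with finite initial workload converges.
\item[(ii)] Let $\lambda>\mu>0$, and let $F$ be any Lipschitz distribution on $(0,\infty)$ with $\omega_-<\omega_+$. There is a $G$ with mean $1/\mu$, a positive density, a bounded hazard rate and $G^c(t)=O(t^{-3/2})$ for which the solution that starts empty has every equilibrium state as a limit point.
\end{enumerate}
\end{corollary}

For a concrete instance, take $\lambda=2$, $\mu=1$ and $F$ uniform on $[0,1]\cup[2,3]$. Let $G$ be the distribution of Theorem~\ref{thm:tail} with $c=2$. Starting from the empty state, the limit points of the queue length fill $[3/2,5/2]$, and those of the waiting time $\fR(t)/\lambda$ fill $[1,2]$.

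The condition $G^c(t)=o(t^{-3/2})$ is sharp as a bound on the size of the tail, but it is not necessary for $\Delta(G)=0$. For example, if $G$ has a decreasing hazard rate, then $U$ is concave \citep{Brown1980}. The non-negative concave function $U(t)-\mu t$ is then non-decreasing, so $\Delta(G)=0$. Hence, under Assumptions~\ref{as:basic} and~\ref{as:flat}, the Pareto laws $G^c(t)=(1+t)^{-p}$ with $1<p\le2$ give convergence from every initial state of finite workload, but not from every valid initial state.

\section{Preliminary Analysis}
\label{sec:prelim}

Let $H(q)=F^c(F_d^{-1}(q/\lambda))$ for $0\le q<\lambda F_d(\infty)$, and let $H(q)=0$ for larger $q$. The function $H$ is continuous and non-increasing, with $H(0)=1$. We use the following identities from \citet{Zhang2013} and Section~4 of \citet{LongZhang2013}:
\begin{align}
 \fQ(t)&=\fQ(0)+\lambda\int_0^tH(\fQ(s))\,ds-\fA(t),\label{eq:QA}\\
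 \fZ&=\zeta+G^c*d\fA=\zeta+\fA-\fA*dG,\label{eq:ZA}\\
 \fX&=\zeta+\fQ(0)G^c+\rho\,g_e*H(\fQ)+\fQ*dG.\label{eq:key}
\end{align}
The first follows from $\fQ=\lambda F_d(\fR/\lambda)$ and the definition of $\fA$. The second is \eqref{eq:Z} at $x=0$, and the third results from substituting the first into the second. If $\mZ(0)$ has atoms, then $\fR$ may jump. In that case paths are right-continuous, and the integral defining $\fA$ is read so that \eqref{eq:QA} holds. The initial states in our examples have no atoms.

On $\R_+$ we have $G^c*dU=1$. Fubini's theorem therefore gives, for locally bounded measurable $f$ on $\R_+$,
\begin{equation}\label{eq:fubini}
 \big(g_e*(f*dU)\big)(t)=\mu\int_0^tf(s)\,ds,\qquad \int_0^t(f-f*dG)(s)\,ds=(G^c*f)(t).
\end{equation}
It also gives $(G_e*dU)(t)=\mu t$, so the centered renewal function is
\begin{equation}\label{eq:V}
 V(t):=U(t)-\mu t=(r*dU)(t),\qquad t\ge0.
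\end{equation}
By the key renewal theorem, $\liminf_{t\to\infty}V(t)\ge\mu\int_0^Mr(s)\,ds$ for every $M$. Hence $V(t)\to\infty$ when $G$ has infinite variance.

Next let $\fK=\fQ-\fQ*dG$ and $f_0=\zeta+\fQ(0)G^c$. By \eqref{eq:nonidling}, \eqref{eq:key}, \eqref{eq:fubini} and $H\le1$,
\begin{equation}\label{eq:K}
 \fK(t)\le\begin{cases}f_0(t)+\rho G_e(t)-1,&\fQ(t)>0,\\ 0,&\fQ(t)=0,\end{cases}
 \qquad\text{and}\qquad \int_0^t\fK(s)\,ds=(G^c*\fQ)(t)\ge0.
\end{equation}

Finally, introduce
\[
 b(q)=\lambda H(q)-\mu,\qquad \fJ(t)=\int_0^tb(\fQ(s))\,ds,\qquad \fI(t)=1-\fZ(t).
\]
For $\rho\ge1$, the drift $b$ is positive on $[0,q_-)$, zero on $[q_-,q_+]$ and negative on $(q_+,\infty)$. Solving the renewal equation \eqref{eq:ZA} gives $\fA=(1-\fI-\zeta)*dU$. Inserting this into \eqref{eq:QA}, we obtain the decomposition
\begin{equation}\label{eq:decomp}
 \fQ=\fQ(0)+y+\fJ+\fI*dU,\qquad\text{where}\quad y=\zeta*dU-V=(\zeta-r)*dU.
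\end{equation}
The function $y$ depends only on $G$ and the initial state of the server pool.

\paragraph{Intuition.}
While the queue is inside $(q_-,q_+)$, abandonment exerts no restoring force and no server is idle. The queue then accumulates every deviation of the throughput from $\mu$, however small. Convergence of the throughput therefore does not decide convergence of the queue.

The following heuristic, which the proofs do not use, explains the exponent $3/2$. Suppose a small fraction $p$ of the jobs have a long duration $T$. In equilibrium they occupy a fraction $\eta=\mu pT$ of the servers. A system that starts empty holds no long jobs at first. It therefore works faster than in equilibrium, by a relative amount of order $\eta$, and admits too many long jobs. At time $T$ the excess occupies a fraction of order $\eta^2$ of the servers, and it takes a time of order $T$ to leave. The output lost in this period is of order $\mu\eta^2T=\mu^3p^2T^3$. This is of order one when $p$ is of order $T^{-3/2}$. Our example repeats the effect on infinitely many time scales.

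\section{Proofs of the Main Results}
\label{sec:proofs}

We first show that every solution approaches the set of equilibria and eventually moves slowly. Call a function $f$ \emph{steady} if $\sup_{0\le h\le1}|f(t+h)-f(t)|\to0$ as $t\to\infty$. The classical facts (R1), (R2), (W1) and (W2) are stated in Appendix~\ref{sec:aux}.

\begin{proposition}\label{prop:attraction}
Under Assumption~\ref{as:basic}, for every valid initial condition, $\fQ$ is bounded and steady, its distance from $[q_-,q_+]$ tends to zero, and $\mZ(t)(C_x)\to(\rho\wedge1)r(x)$ for every $x\ge0$.
\end{proposition}

\begin{proof}
We distinguish two cases.

\medskip\noindent\textbf{Underloaded.}
Let $\rho<1$. By \eqref{eq:K}, $\fK(t)\le-\frac12(1-\rho)\mathbf 1_{\{\fQ(t)>0\}}$ for large $t$, while $\int_0^t\fK(s)\,ds\ge0$. So the set $\{\fQ>0\}$ has finite Lebesgue measure. By \eqref{eq:QA}, $\fQ(t)-\fQ(s)\le\lambda(t-s)$ for $s\le t$. Thus $\fQ(t)\ge\varepsilon$ at a large time $t$ forces $\fQ>0$ on $(t-\varepsilon/\lambda,t]$, and it follows that $\fQ(t)\to0$. Now \eqref{eq:QA} gives $\fA(t+h)-\fA(t)\to\lambda h$, and the limit of $\mZ(t)(C_x)$ follows from \eqref{eq:Z} and (R2).

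\medskip\noindent\textbf{Critically loaded and overloaded.}
Let $\rho\ge1$. The first step is to prove that
\begin{equation}\label{eq:idle}
 \int_t^{t+1}\fI(s)\,ds\to0.
\end{equation}
Let $a=\fA'$ where this derivative exists and is finite, and $a=0$ elsewhere. Put $\fS=\zeta(0)-\zeta+\fA*dG$, so that $\fZ=\fZ(0)+\fA-\fS$. The function $\fA(t)-\int_0^ta(s)\,ds$ is non-decreasing, and hence so is $\fS(t)-\int_0^t(a*dG)(s)\,ds$. Therefore $\fS'\ge a*dG$ almost everywhere.

At almost every $t>0$ we may differentiate both \eqref{eq:QA} and the identity for $\fZ$. If $\fQ(t)=0$, then $\fQ$ has a minimum at $t$, so $a(t)=\lambda H(0)=\lambda$. If $\fQ(t)>0$, then $\fZ$ takes its maximal value $1$ at $t$, so $a(t)=\fS'(t)$. Consequently the truncated rate $\tilde a=a\wedge\lambda$ satisfies
\[
 e:=\tilde a-\tilde a*dG\ge0\quad\text{almost everywhere}.
\]
By \eqref{eq:fubini}, $\int_0^te(s)\,ds=(G^c*\tilde a)(t)\le\rho$, so the bounded function $e$ is integrable. Since $\tilde a=e*dU$, Lemma~\ref{lem:L1} provides a constant $\ell\le\lambda$ with
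\[
 \int_t^{t+1}|\tilde a(s)-\ell|\,ds\to0.
\]
Suppose $\ell<\lambda$. Almost everywhere on $\{\fI>0\}$ we have $\fQ=0$ and $\tilde a=\lambda$. So $\fI\le|\tilde a-\ell|/(\lambda-\ell)$ almost everywhere, which gives \eqref{eq:idle}. Suppose instead that $\ell=\lambda$. Then $\fZ(t)\ge(G^c*\tilde a)(t)\to\rho\ge1$ by (R2), and \eqref{eq:idle} holds again.

The second step identifies the flow into service. Since $G^c*d\fA\le1$ and $G^c\ge1/2$ near $0$, the increments $\fA(t+1)-\fA(t)$ are bounded. Hence, for a continuously differentiable $\varphi$ on $\R$ with compact support, $\psi=\varphi*d\fA$ is bounded and Lipschitz. By \eqref{eq:ZA} and \eqref{eq:idle},
\[
 (g_e*\psi)(t)=\mu\big(\varphi*(\fZ-\zeta)\big)(t)\to\mu\int_\R\varphi(s)\,ds.
\]
By (W2), $\psi$ has the same limit. Approximating indicators of intervals from above and below gives
\begin{equation}\label{eq:Arate}
 \fA(t+h)-\fA(t)\to\mu h.
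\end{equation}
The convergence is uniform in $h\in[0,1]$ by monotonicity. Together with \eqref{eq:Z} and (R2), this proves $\mZ(t)(C_x)\to r(x)$.

The last step locates the queue. By \eqref{eq:QA} and \eqref{eq:Arate},
\begin{equation}\label{eq:ode}
 \fQ(t+h)-\fQ(t)=\int_t^{t+h}b(\fQ(s))\,ds+o(1),\quad\text{uniformly in }h\in[0,1].
\end{equation}
Fix $\varepsilon>0$, and choose $\delta\in(0,\varepsilon)$ such that $b\le-2\delta$ on $[q_++\varepsilon,\infty)$. Choose $T$ such that the error in \eqref{eq:ode} is at most $\delta$ in absolute value for $t\ge T$. In particular, the jumps of $\fQ$ after $T$ have size at most $\delta$. If $T\le s\le t$ and $\fQ>q_++\varepsilon$ on $(s,t)$, then
\[
 \fQ(t)-\fQ(s)\le-2\delta(t-s)+\delta(t-s+1)=\delta-\delta(t-s).
\]
Thus $\fQ(t_0)\le q_++\varepsilon$ for some $t_0>T$. For $t>t_0$, apply the same inequality with $s=\sup\{u\le t:\fQ(u)\le q_++\varepsilon\}$. It gives $\fQ(t)\le q_++\varepsilon+2\delta$. Hence $\limsup\fQ\le q_+$, and $\fQ$ is bounded. If $q_->0$, the same argument with the signs reversed gives $\liminf\fQ\ge q_-$. Finally, $b(\fQ(t))\to0$ by continuity of $b$, so \eqref{eq:ode} shows that $\fQ$ is steady.
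\end{proof}

From now on write
\[
 \alpha=\liminf_{t\to\infty}\fQ(t),\qquad\beta=\limsup_{t\to\infty}\fQ(t),
\]
so that $q_-\le\alpha\le\beta\le q_+$. By Lemma~\ref{lem:steady}(ii), the limit points of $\fQ$ fill $[\alpha,\beta]$. Since $q_+<\lambda F_d(\infty)$, we have $\fR(t)=\lambda F_d^{-1}(\fQ(t)/\lambda)$ for large $t$, and \eqref{eq:R} then makes $\mR(t)$ a continuous function of $\fQ(t)$. Therefore \emph{the limit points of the solution are exactly the equilibrium states with queue length in $[\alpha,\beta]$}. It remains to determine $\alpha$ and $\beta$.

We will use the following observations for $\rho\ge1$.
\begin{enumerate}
\item[(a)] If $\beta<q_+$, then $\fJ$ is eventually non-decreasing. If $\alpha>q_-$, then $\fJ$ is eventually non-increasing. Both follow from the sign of $b$.
\item[(b)] If $\alpha>0$, then $\fI$ has compact support, so $\fI*dU$ has a finite limit by (R2).
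\item[(c)] For distinct $u,v\in(\alpha,\beta)$, in either order, there are times $s_n<t_n$ with $s_n\to\infty$, $\fQ(s_n)\to u$, $\fQ(t_n)\to v$ and $\fJ(s_n)=\fJ(t_n)$. This follows from Lemma~\ref{lem:steady}(ii), because $b$ vanishes between $u$ and $v$.
\end{enumerate}

In overload these observations determine the amplitude for every initial condition. For a function $f$, define its asymptotic rise and fall by
\[
 D^+(f)=\lim_{T\to\infty}\sup_{T\le s\le t}\{f(t)-f(s)\},\qquad D^-(f)=D^+(-f).
\]
Adding a function with a finite limit changes neither quantity. For bounded $f$, both equal $\limsup f-\liminf f$. Note that $\Delta(G)=D^-(V)$.

\begin{proposition}\label{prop:amplitude}
Suppose Assumption~\ref{as:basic} holds and $\rho>1$. For every valid initial condition,
\[
 \beta-\alpha=\min\{q_+-q_-,\ D^+(y),\ D^-(y)\}.
\]
Moreover, $\alpha=q_-$ if $D^-(y)=\infty$.
\end{proposition}

\begin{proof}
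Since $\alpha\ge q_->0$, observation (b) and \eqref{eq:decomp} show that $\fQ-y-\fJ$ has a finite limit. Along the times in (c) we thus have $y(t_n)-y(s_n)\to v-u$. Both $D^+(y)$ and $D^-(y)$ are therefore at least $\beta-\alpha$, and so is $q_+-q_-$.

For the reverse inequality we use (a). If $\beta<q_+$, then $\beta-\alpha=D^+(y+\fJ)\ge D^+(y)$. If $\alpha>q_-$, then $\beta-\alpha=D^-(y+\fJ)\ge D^-(y)$, which also proves the last assertion. In the remaining case, $\beta-\alpha=q_+-q_-$.
\end{proof}

We now turn to the theorems.

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
\textbf{Finite variance.}
Convolve \eqref{eq:decomp} with $g_e$. By \eqref{eq:fubini} and the identity $g_e*\fJ=\fJ-r*b(\fQ)$,
\[
 (g_e*\fQ)(t)=\fQ(0)G_e(t)+\mu\int_0^t(\zeta+\fI-r)(s)\,ds+\fJ(t)-\big(r*b(\fQ)\big)(t).
\]
Here $r$ is integrable, and $b(\fQ)$ is bounded and tends to zero. So the last term tends to zero. Also $g_e*\fQ-\fQ\to0$ by Lemma~\ref{lem:steady}(i). Consequently
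\[
 \fQ(t)-\fJ(t)-\mu\int_0^t(\zeta+\fI)(s)\,ds
\]
has a finite limit. Suppose $\alpha<\beta$, and apply (c) with $u>v$. Since $\zeta+\fI\ge0$, we obtain $v-u=\lim_n[\fQ(t_n)-\fQ(s_n)]\ge0$, a contradiction. Hence $\alpha=\beta$.

\medskip\noindent\textbf{Infinite variance.}
For a measurable $\sigma:\R_+\to[-1,1]$, set
\[
 z_\sigma(t)=\mu\int_0^\infty\sigma(u)G^c(t+u)\,du\quad(t\ge0),\qquad y_\sigma=z_\sigma*dU.
\]
The constants $\sigma=\pm1$ give $z_\sigma=\pm r$ and $y_\sigma=\pm V$. If $\sigma$ and $\sigma'$ agree on $[T,\infty)$, then $|z_\sigma-z_{\sigma'}|\le2\mu TG^c$. If they agree on $[0,T)$, then $|z_\sigma-z_{\sigma'}|\le2r(T)$. Convolving with $dU$ yields
\begin{equation}\label{eq:sigma}
 |y_\sigma(t)-y_{\sigma'}(t)|\le\begin{cases}2\mu T,&\text{if $\sigma=\sigma'$ on $[T,\infty)$},\\ 2r(T)U(t),&\text{if $\sigma=\sigma'$ on $[0,T)$}.\end{cases}
\end{equation}

We construct $\sigma$ inductively. Choose $u_0$ with $G_e(u_0)\ge1/2$, and put $\sigma=0$ on $[0,u_0)$. Given $\sigma$ on $[0,u_k)$, let $\sigma_k$ be its extension by the constant $(-1)^k$. Since $V(t)\to\infty$, the first bound in \eqref{eq:sigma} provides a time $t_k\ge k$ with $(-1)^ky_{\sigma_k}(t_k)\ge k+1$. Choose $u_{k+1}\ge u_k+1$ with $2r(u_{k+1})U(t_k)\le1$, and put $\sigma=(-1)^k$ on $[u_k,u_{k+1})$. By the second bound, the resulting function satisfies $(-1)^ky_\sigma(t_k)\ge k$ for all $k$.

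Now replace the value $0$ on $[0,u_0)$ by the constant that makes $z_\sigma(0)=\int\sigma\,dG_e=0$. This constant lies in $[-1,1]$ because $G_e(u_0)\ge1/2$. The change in $y_\sigma$ is at most $2\mu u_0$, so
\begin{equation}\label{eq:unbounded}
 \limsup_{t\to\infty}y_\sigma(t)=\infty,\qquad\liminf_{t\to\infty}y_\sigma(t)=-\infty.
\end{equation}
Define, for Borel sets $B\subset(0,\infty)$,
\[
 \mZ(0)(B)=\mu\int_0^\infty(1+\varepsilon\sigma(u))\int_{B+u}dG\,du.
\]
This is the state of a pool that admitted fluid at rate $\mu(1+\varepsilon\sigma(u))$ at time $-u$. It lies between $(1-\varepsilon)\mZ_\infty$ and $(1+\varepsilon)\mZ_\infty$, and $\zeta=r+\varepsilon z_\sigma$. Its mass is $1$, so $(\mR_\infty,\mZ(0))$ is valid. For this initial condition, $y=\varepsilon y_\sigma$.

Suppose $\beta<q_+$. Then (a), \eqref{eq:decomp} and $\fI\ge0$ show that $\fQ-y$ is bounded below. Since $\fQ$ is bounded, this contradicts \eqref{eq:unbounded}. Suppose $\alpha>q_-$. Then (a), (b) and \eqref{eq:decomp} show that $\fQ-y$ is bounded above, which again contradicts \eqref{eq:unbounded}. Hence $[\alpha,\beta]=[q_-,q_+]$.
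\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:workload}]
\textbf{Critically loaded.}
The function $f_0$ is now integrable, and \eqref{eq:K} gives $\fK\le f_0-r\mathbf 1_{\{\fQ>0\}}$. Therefore $(G^c*\fQ)(t)-\int_0^tf_0(s)\,ds$ is non-increasing and bounded below, and
\begin{equation}\label{eq:critical}
 \int_0^\infty r(t)\mathbf 1_{\{\fQ(t)>0\}}\,dt\le\int_0^\infty f_0(t)\,dt<\infty.
\end{equation}
Thus $g_e*\fQ$ converges, and so does $\fQ$ by Lemma~\ref{lem:steady}(i). A positive limit would contradict \eqref{eq:critical}, because $r$ is not integrable.

\medskip\noindent\textbf{Overloaded.}
Since $\zeta$ is non-increasing and integrable, $y+V=\zeta*dU$ has a finite limit by (R2). Hence $D^+(y)=D^-(V)=\Delta(G)$. Moreover $D^-(y)=\infty$, because $V(t)\to\infty$. Both formulas now follow from Proposition~\ref{prop:amplitude}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
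Choose $C$ with $G^c(t)\le Ct^{-3/2}$ for all $t>0$. Then $r(t)\le2\mu Ct^{-1/2}$. Put $P=r*r$, and for $s>0$ and $0<x<1$ put
\begin{equation}\label{eq:scaled}
 r_s(x)=\sqrt s\,r(sx)=\sqrt s\,r(s)+\mu\int_x^1s^{3/2}G^c(su)\,du.
\end{equation}
Then
\begin{equation}\label{eq:P}
 P(s)=\int_0^1r_s(x)r_s(1-x)\,dx,\qquad r_s(x)r_s(1-x)\le\frac{4\mu^2C^2}{\sqrt{x(1-x)}}.
\end{equation}
In particular $P$ is bounded, and Lemma~\ref{lem:expansion} gives
\begin{equation}\label{eq:W}
 \Delta(G)=\mu D^-(W),\qquad\text{where}\quad W(t)=\int_0^tr(s)\,ds+P(t).
\end{equation}
The constant in \eqref{eq:sharp} will come from the integral
\begin{equation}\label{eq:pi}
 \int_0^1\big(x^{-1/2}-1\big)\big((1-x)^{-1/2}-1\big)\,dx=\pi-2-2+1=\pi-3.
\end{equation}

\medskip\noindent\textbf{The upper bound.}
The point is that $W$ can decrease only where $r(t)$ is much smaller than $t^{-1/2}$. Differentiating $P(t)=2\int_0^{t/2}r(x)r(t-x)\,dx$ gives, for some constant $C'$,
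\[
 P'(t)=r(t/2)^2-2\int_0^{t/2}r(x)g_e(t-x)\,dx\ge-2g_e(t/2)\int_0^{t/2}r(x)\,dx\ge-\frac{C'}t.
\]
We may assume $D^-(W)>0$. Take $s_n<t_n$ with $s_n\to\infty$ such that the differences $W(s_n)-W(t_n)$ are positive and tend to $D^-(W)$. Replace $s_n$ by a maximizer of $W$ on $[s_n,t_n]$. This does not decrease the difference, and it keeps $s_n<t_n$. Now $r(s_n)+P'(s_n)=W'(s_n)\le0$, so $r(s_n)\le C'/s_n$. By \eqref{eq:scaled},
\[
 \limsup_{n\to\infty}r_{s_n}(x)\le\mu c\int_x^1u^{-3/2}\,du=2\mu c\,(x^{-1/2}-1).
\]
Since $r$ and $P$ are non-negative, $W(s_n)-W(t_n)\le P(s_n)$. The reverse Fatou lemma, which applies by \eqref{eq:P}, and \eqref{eq:pi} give
\[
 D^-(W)\le\limsup_{n\to\infty}P(s_n)\le4(\pi-3)\mu^2c^2.
\]
By \eqref{eq:W}, this is \eqref{eq:sharp}.

\medskip\noindent\textbf{The example.}
Fix $\mu,c>0$ and let $T_k=2^{8^k}$, so that $T_{k+1}=T_k^8$. Define a random variable $Y\ge0$ by
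\begin{equation}\label{eq:Y}
 \PP(Y>t)=c\sum_{k\ge k_0}\max\{t,\sqrt{T_k}\}^{-3/2}\,\mathbf 1_{\{t<T_k-\sqrt{T_k}\}},\qquad t\ge0.
\end{equation}
Including the factor $c$, the $k$th term is at most $cT_k^{-3/4}$ and has integral at most $3cT_k^{-1/4}$. It is also non-increasing and right-continuous. So for large $k_0$, formula \eqref{eq:Y} defines a distribution with $\PP(Y=0)>0$ and $\EE Y<1/\mu$. The terms with index greater than $k$ have sum $O(T_k^{-6})$ and total integral $O(T_k^{-2})$.

Let $\xi$ be an independent exponential variable with mean $1/\theta=1/\mu-\EE Y$, and let $G$ be the distribution of $Y+\xi$. It has mean $1/\mu$ and density $\theta\,\PP(Y\le t<Y+\xi)$. This density is positive and at most $\theta G^c(t)$, so the hazard rate is bounded.

For $T_{k-1}\le t<T_k$, the terms with index less than $k$ vanish. Hence $\PP(Y>t)\le ct^{-3/2}+O(t^{-6})$, and
\[
 G^c(t)\le\PP(Y>t-\sqrt t)+\exp(-\theta\sqrt t)\le(c+o(1))\,t^{-3/2}.
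\]
On the other hand, for $k\ge k_0$,
\begin{equation}\label{eq:lower}
 G^c(t)\ge\PP(Y>t)\ge ct^{-3/2}\qquad\text{for }\sqrt{T_k}\le t<T_k-\sqrt{T_k}.
\end{equation}
So $\limsup_{t\to\infty} t^{3/2}G^c(t)=c$, and in particular the variance is infinite. Beyond $T_k$ the tail is very light:
\[
 \frac{r(T_k)}\mu=\EE(Y+\xi-T_k)^+\le\EE\big(Y-T_k+\sqrt{T_k}\big)^++\EE\big(\xi-\sqrt{T_k}\big)^+=O(T_k^{-2}).
\]
Since $P(2T_k)\le2T_kr(T_k)$ and $\int_{T_k}^{2T_k}r(s)\,ds\le T_kr(T_k)$, it follows that
\[
 W(T_k)-W(2T_k)\ge P(T_k)-3T_kr(T_k)=P(T_k)-o(1).
\]
By \eqref{eq:scaled} and \eqref{eq:lower}, $\liminf_kr_{T_k}(x)\ge2\mu c\,(x^{-1/2}-1)$ for every $x\in(0,1)$. Fatou's lemma, \eqref{eq:P} and \eqref{eq:pi} then give $\liminf_kP(T_k)\ge4(\pi-3)\mu^2c^2$. By \eqref{eq:W}, equality holds in \eqref{eq:sharp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
In (i), Theorem~\ref{thm:tail} gives $\Delta(G)=0$. Apply Theorem~\ref{thm:variance}(i) if the variance is finite, and Theorem~\ref{thm:workload} otherwise. In (ii), the numbers $q_\pm$ depend only on $\lambda$, $\mu$ and $F$. Choose $c$ with $4(\pi-3)\mu^3c^2\ge q_+-q_-$, and take the extremal $G$ of Theorem~\ref{thm:tail}. The empty state is valid and has zero workload, so Theorem~\ref{thm:workload}(ii) gives $[\alpha,\beta]=[q_-,q_+]$.
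\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Proposition~\ref{prop:attraction} and Theorem~\ref{thm:variance} give the exact scope of the theorem stated in \citet{LongZhang2013}. Under Assumption~\ref{as:basic}, all solutions converge if and only if the equilibrium is unique or the service time has finite variance. If the initial workload is required to be finite, convergence fails exactly when $\rho>1$, the equilibrium is not unique and $\Delta(G)>0$. A moment of order $3/2$ excludes this failure, and no lower moment does. Our results concern the fluid model only. How long a system with finitely many servers follows these increasingly slow oscillations is a separate question.

\appendix

\section{Auxiliary Lemmas}
\label{sec:aux}

Throughout the appendix, $G$ is a continuous distribution on $(0,\infty)$ with finite mean $1/\mu$.

\paragraph{Classical tools.}
We use two facts from renewal theory \citep[Chapter~V]{Asmussen2003}.
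\begin{enumerate}
\item[(R1)] The measure $dU$ gives mass at most $U(1)$ to any interval of length one. Moreover, $U(t+h)-U(t)\to\mu h$ for each $h>0$ (Blackwell's theorem). By monotonicity, the convergence is uniform in $h\in[0,1]$.
\item[(R2)] Let $N$ be non-decreasing and right-continuous, with $N=0$ on $(-\infty,0)$ and $N(t+h)-N(t)\to mh$ for each $h>0$. Then $(f*dN)(t)\to m\int_0^\infty f(s)\,ds$ for every directly Riemann integrable $f$ on $\R_+$. This class includes bounded non-increasing integrable functions, and bounded, almost everywhere continuous functions with compact support.
\end{enumerate}
For $N=U$, (R2) is the key renewal theorem. Its usual derivation from Blackwell's theorem, by upper and lower step functions, uses only the stated properties of $N$.

Since $G$ is non-lattice, its characteristic function satisfies $\hat G(w)\ne1$ for real $w\ne0$. Thus the Fourier transform $\hat g_e(w)=\mu(\hat G(w)-1)/(iw)$, with $\hat g_e(0)=1$, has no real zeros. Wiener's division theorem and Pitt's form of Wiener's Tauberian theorem \citep[Chapter~II]{Korevaar2004} therefore give the following.
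\begin{enumerate}
\item[(W1)] If $\varphi\in L^1(\R)$ has a compactly supported Fourier transform, then $\varphi=\kappa*g_e$ for some $\kappa\in L^1(\R)$.
\item[(W2)] If $\psi$ is bounded and uniformly continuous on $\R$ and $(g_e*\psi)(t)\to L$ as $t\to\infty$, then $\psi(t)\to L$.
\end{enumerate}

\paragraph{Steady functions.}
A steady function is close to its local averages and cannot skip levels.

\begin{lemma}\label{lem:steady}
Let $f$ be bounded, measurable and steady.
\begin{enumerate}
\item[(i)] We have $(g_e*f)(t)-f(t)\to0$.
\item[(ii)] Let $u\ne v$ lie strictly between $\liminf f$ and $\limsup f$. There are $s_n<t_n$ with $s_n\to\infty$, $f(s_n)\to u$ and $f(t_n)\to v$, such that $f$ lies strictly between $u$ and $v$ on $(s_n,t_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The difference in (i) equals $\int_0^\infty[f(t-s)-f(t)]g_e(s)\,ds$, and dominated convergence applies.

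For (ii) we may assume $u<v$, replacing $f$ by $-f$ if necessary. Choose $\tau_n\to\infty$ with $f(\tau_n)<u$, and set
\[
 t_n=\inf\{t\ge\tau_n:f(t)\ge v\},\qquad s_n=\sup\{t\in[\tau_n,t_n]:f(t)\le u\}.
\]
Then $u<f<v$ on $(s_n,t_n)$. Within distance one of $t_n$ there is a point where $f\ge v$ and a point where $f<v$. Since $f$ is steady, $f(t_n)\to v$. Within distance one of $s_n$ there is a point where $f\le u$, so $\limsup_n f(s_n)\le u$. Hence $s_n<t_n$ for large $n$. As $f>u$ immediately to the right of $s_n$, we get $f(s_n)\to u$.
\end{proof}

\paragraph{The renewal theorem in mean.}
Direct Riemann integrability is not needed for convergence in the following local sense.

\begin{lemma}\label{lem:L1}
If $e$ is a bounded integrable Borel function on $\R_+$ and $\ell=\mu\int_0^\infty e(s)\,ds$, then $\int_t^{t+1}|(e*dU)(s)-\ell|\,ds\to0$.
\end{lemma}

\begin{proof}
For a continuous $e_1$ with compact support in $\R_+$, the claim follows from (R2). By Fubini's theorem and (R1),
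\[
 \int_t^{t+1}\big|\big((e-e_1)*dU\big)(s)\big|\,ds\le U(1)\,\|e-e_1\|_1\qquad\text{for all }t.
\]
Such functions $e_1$ are dense in $L^1(\R_+)$, and the claim follows.
\end{proof}

\paragraph{An expansion of the renewal function.}
The first term below is that of \citet{Sgibnev1981}. The second is the one studied by \citet{Doney2019} under regular variation.

\begin{lemma}\label{lem:expansion}
If $P=r*r$ is bounded, then
\[
 V(t)=\mu\int_0^tr(s)\,ds+\mu P(t)+o(1)\qquad\text{as }t\to\infty.
\]
\end{lemma}

\begin{proof}
Let $E(t)=V(t)-\mu\int_0^tr(s)\,ds$ for $t\ge0$, and $E(t)=0$ for $t<0$. By \eqref{eq:fubini} and \eqref{eq:V},
\begin{equation}\label{eq:E}
 (g_e*E)(t)=\mu\int_0^tr(s)\,ds-\mu(G_e*r)(t)=\mu P(t).
\end{equation}
By (R1) and $r(t)\to0$, the function $E$ is steady, and there is a constant $C$ with $|E(t+h)-E(t)|\le C(1+|h|)$ for all real $t$ and $h$.

We claim that $E$ is bounded. Take a Schwartz function $\varphi$ with integral one and compactly supported Fourier transform, and write $\varphi=\kappa*g_e$ by (W1). For each fixed $h$ the function $E_h=E(\cdot+h)-E$ is bounded. We may therefore reassociate the convolutions and use \eqref{eq:E} to get
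\[
 \varphi*E_h=\kappa*(g_e*E_h)=\mu\,\kappa*\big(P(\cdot+h)-P\big).
\]
Evaluating at $0$ gives
\[
 |(\varphi*E)(h)-(\varphi*E)(0)|\le2\mu\|\kappa\|_1\|P\|_\infty\qquad\text{for all }h.
\]
So $\varphi*E$ is bounded. Since $|\varphi*E-E|\le C\int_\R(1+|s|)|\varphi(s)|\,ds$, the claim follows. Lemma~\ref{lem:steady}(i) and \eqref{eq:E} now yield $E(t)-\mu P(t)\to0$.
\end{proof}

\end{document}
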